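# Stability of Optimal Controls for the Stationary Boussinesq Equations without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

Tracking-type problems with thermal controls for the stationary Boussinesq equations are studied. Alekseev and Tereshko showed that their solutions are stable under perturbations of the target and of the boundary velocity, provided that the model Reynolds and Rayleigh numbers sum to less than $1/2$ and the regularization parameters exceed explicit thresholds. These estimates are derived here from one energy inequality, with no multipliers, adjoint equations, or derivatives of the state. The constants are no larger than the original ones, once a misprint in the vorticity case is corrected.

## 1. Introduction

Heating and cooling offer a natural means of steering a viscous flow, and the resulting optimization problems have a large literature [1, 2]. For stationary convection, existence of optimal controls and necessary optimality conditions are treated, for example, in [3–5]. Uniqueness and stability are more delicate, since both can fail when the state equation is nonlinear [6, 7]. Sufficient conditions are usually extracted from the optimality system (see [8] for heat and mass transfer, [9] for semilinear equations, and [10] for time-dependent convection). Stability of boundary controls for stationary convection is studied in [11, 12].

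The work closest to ours is that of Alekseev and Tereshko [13]. For small Reynolds and Rayleigh numbers and sufficiently strong regularization, they estimate the change of the optimal control and state in terms of the changes of the target and of the boundary velocity. Their proof starts from the Lagrange principle and a regularity theorem for the multiplier, both quoted from [2]. It then subtracts two optimality systems and bounds the adjoint velocity, temperature, and pressure, together with a boundary multiplier. We know of no earlier proof of these estimates that avoids the optimality system.

Our purpose is to show that all these steps can be omitted. The equations are quadratic, so a convex combination of two optimal states solves them up to an explicit residual. The energy inequality that gives Lipschitz dependence on the data, which is needed in any case, then places an admissible state near this combination. Comparing the cost of that state with the optimal cost yields the theorem.

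The idea has a geometric origin. A tracking problem is a projection onto the graph of the control-to-state map, as emphasized in [7], and projection onto a set whose chords stay quadratically close to it is locally stable. This principle belongs to the theory of sets of positive reach and weakly convex sets [14, 15]. Related curvature conditions for nonlinear least squares were developed by Chavent and by Chavent and Kunisch [16, 17]. We use no result of these theories. Our energy inequality adapts the one in [13, Section 3] to approximate solutions, and the concluding algebra also follows [13]. What we add is the comparison argument of Section 3, which handles the perturbed boundary velocity as well and retains the explicit constants.

Section 2 introduces the boundary problem and proves the energy inequality. Section 3 compares two minimizers, and Section 4 deduces the stability theorem. In Section 5 we recover the six stability theorems of [13] and record how their statements must be read. In particular, the heat exchange coefficient is nonnegative, as is tacitly assumed there.

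## 2. Boundary Problem and Energy Inequality

We consider the equations

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\mathbf f-\mathbf bT,\qquad \operatorname{div}\mathbf u=0,\qquad -\lambda\Delta T+\mathbf u\cdot\nabla T=f\quad\text{in }\Omega, \tag{2.1}$$

$$\mathbf u=\mathbf g\ \text{ on }\Gamma,\qquad T=\psi\ \text{ on }\Gamma_D,\qquad \lambda\Big(\frac{\partial T}{\partial n}+\alpha T\Big)=\chi\ \text{ on }\Gamma_N \tag{2.2}$$

for the velocity $\mathbf u$, pressure $p$, and temperature $T$, under the following conditions:

(i) $\Omega$ is a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$, whose boundary $\Gamma$ is divided into parts $\Gamma_D$ and $\Gamma_N$ with $\operatorname{meas}\Gamma_D>0$;

(ii) $\nu,\lambda>0$, $\mathbf f\in\mathbf H^{-1}(\Omega)$, $\mathbf b\in\mathbf L^2(\Omega)$, and $0\le\alpha\in L^2(\Gamma_N)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, adding a subscript for other sets, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. Let $L^2_0(\Omega)$ consist of the functions of mean zero, and put

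$$\mathbf V=\{\mathbf v\in\mathbf H^1_0(\Omega):\operatorname{div}\mathbf v=0\},\qquad \mathcal T=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\}.$$

The space $\widetilde{\mathbf H}^1(\Omega)$ consists of the fields in $\mathbf H^1(\Omega)$ that are tangential on $\Gamma_N$ and have zero flux through each component of $\Gamma$. Their traces form $\widetilde{\mathbf H}^{1/2}(\Gamma)$, with the norm $\|\mathbf g\|_{1/2,\Gamma}=\min\{\|\mathbf v\|_1:\mathbf v|_\Gamma=\mathbf g\}$. A control is a triple $w=(\chi,\psi,f)$. The Hilbert norms of its components are

$$[w]_1=\|\chi\|_{\Gamma_N},\qquad [w]_2=\|\psi\|_{1/2,\Gamma_D},\qquad [w]_3=\|f\|,$$

and $[\cdot,\cdot]_l$ are the corresponding inner products.

We name the positive constants in the standard Friedrichs, embedding, and trace inequalities as in [13]:

$$\|\nabla\mathbf v\|^2\ge\delta_0\|\mathbf v\|_1^2\quad(\mathbf v\in\mathbf H_0^1(\Omega)),\qquad \|\nabla S\|^2\ge\delta_1\|S\|_1^2\quad(S\in\mathcal T), \tag{2.3}$$

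and, for arguments in $H^1$,

$$\begin{gathered}
|((\mathbf u\cdot\nabla)\mathbf v,\mathbf v')|\le\gamma_0\|\mathbf u\|_1\|\mathbf v\|_1\|\mathbf v'\|_1,\qquad |(\mathbf u\cdot\nabla T,S)|\le\gamma_1\|\mathbf u\|_1\|T\|_1\|S\|_1,\\
\|S\|_{\Gamma_N}\le\gamma_2\|S\|_1,\qquad |(\alpha T,S)_{\Gamma_N}|\le\gamma_3\|\alpha\|_{\Gamma_N}\|T\|_1\|S\|_1,\qquad \|S\|\le\gamma_4\|S\|_1,\\
|(\mathbf bT,\mathbf v)|\le\beta_1\|T\|_1\|\mathbf v\|_1,\qquad \|\operatorname{div}\mathbf v\|\le C_d\|\mathbf v\|_1,\qquad \|\operatorname{rot}\mathbf v\|\le C_r\|\mathbf v\|_1.
\end{gathered} \tag{2.4}$$

For solenoidal $\mathbf u\in\widetilde{\mathbf H}^1(\Omega)$, Green's formula gives

$$((\mathbf u\cdot\nabla)\mathbf v,\mathbf v)=0\quad(\mathbf v\in\mathbf V),\qquad (\mathbf u\cdot\nabla S,S)=\tfrac12\int_\Gamma(\mathbf u\cdot\mathbf n)S^2=0\quad(S\in\mathcal T). \tag{2.5}$$

We also use the classical inf-sup property [18, Chapter I]. If $\beta>0$ is the inf-sup constant, every $\phi\in L_0^2(\Omega)$ is the divergence of some $\mathbf v\in\mathbf H_0^1(\Omega)$ with $\|\mathbf v\|_1\le\beta^{-1}\|\phi\|$.

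Each $\psi\in H^{1/2}(\Gamma_D)$ has an extension $T_0$ with $\|T_0\|_1\le C_1\|\psi\|_{1/2,\Gamma_D}$. Each $\mathbf g\in\widetilde{\mathbf H}^{1/2}(\Gamma)$ has a solenoidal extension $\mathbf u_0$ with $\|\mathbf u_0\|_1\le C_0\|\mathbf g\|_{1/2,\Gamma}$. We take the least such $C_0$, so that

$$C_0\le1+C_d/\beta. \tag{2.6}$$

Indeed, the minimal extension of $\mathbf g$ has divergence in $L_0^2(\Omega)$, and it suffices to subtract the field supplied by the inf-sup property.

For a pair $\mathbf x=(\mathbf u,T)$ define

$$\begin{aligned}
\langle A(\mathbf x),\mathbf v\rangle&=\nu(\nabla\mathbf u,\nabla\mathbf v)+((\mathbf u\cdot\nabla)\mathbf u,\mathbf v)+(\mathbf bT,\mathbf v),\\
\langle B(\mathbf x),S\rangle&=\lambda(\nabla T,\nabla S)+\lambda(\alpha T,S)_{\Gamma_N}+(\mathbf u\cdot\nabla T,S).
\end{aligned}$$

A *state* for the data $(w,\mathbf g)$ is a weak solution of (2.1), (2.2). This means a triple $(\mathbf u,p,T)\in\widetilde{\mathbf H}^1(\Omega)\times L_0^2(\Omega)\times H^1(\Omega)$ with $\operatorname{div}\mathbf u=0$, $\mathbf u|_\Gamma=\mathbf g$, $T|_{\Gamma_D}=\psi$, and

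$$\langle A(\mathbf x),\mathbf v\rangle-(p,\operatorname{div}\mathbf v)=\langle\mathbf f,\mathbf v\rangle,\qquad \langle B(\mathbf x),S\rangle=(f,S)+(\chi,S)_{\Gamma_N} \tag{2.7}$$

for all $\mathbf v\in\mathbf H_0^1(\Omega)$ and $S\in\mathcal T$. The data range over a set $K\times G$ subject to two further conditions:

(iii) $K=K_1\times K_2\times K_3\subset L^2(\Gamma_N)\times H^{1/2}(\Gamma_D)\times L^2(\Omega)$ is nonempty and convex, and $G\subset\widetilde{\mathbf H}^{1/2}(\Gamma)$;

(iv) each $(w,\mathbf g)\in K\times G$ has a state with $\|\mathbf u\|_1\le M_{\mathbf u}$ and $\|T\|_1\le M_T$, where

$$\mathcal Re+\mathcal Ra<\frac12,\qquad \mathcal Re=\frac{\gamma_0M_{\mathbf u}}{\delta_0\nu},\qquad \mathcal Ra=\frac{\beta_1\gamma_1M_T}{\delta_0\nu\,\delta_1\lambda}. \tag{2.8}$$

Condition (iv) is the smallness hypothesis (3.19) of [13], in which $M_{\mathbf u}$ and $M_T$ are by definition the suprema over $K\times G$ of the a priori bounds for the state. We abbreviate

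$$\begin{gathered}
\sigma=\frac{\beta_1}{\delta_0\nu},\qquad \mathcal R=\delta_0^{-1}+2\mathcal Re,\qquad \Lambda=C_0(2\mathcal R+2\mathcal Ra+1),\qquad \mathcal N=\frac{\lambda+\gamma_1M_{\mathbf u}+\lambda\gamma_3\|\alpha\|_{\Gamma_N}}{\delta_1\lambda},\\
k_1=\frac{\gamma_2}{\delta_1\lambda},\qquad k_2=C_1(\mathcal N+1),\qquad k_3=\frac{\gamma_4}{\delta_1\lambda}.
\end{gathered}$$

We now derive the energy inequality. Let $\mathcal M$ be the convex set of pairs $(\mathbf u,T)\in\widetilde{\mathbf H}^1(\Omega)\times H^1(\Omega)$ with $\operatorname{div}\mathbf u=0$, $\|\mathbf u\|_1\le M_{\mathbf u}$, and $\|T\|_1\le M_T$. Take any $\mathbf x_i=(\mathbf u_i,T_i)\in\mathcal M$, $i=1,2$, not necessarily solutions. Put $(\mathbf u,T)=\mathbf x_1-\mathbf x_2$, $\mathbf g=\mathbf u|_\Gamma$, $\psi=T|_{\Gamma_D}$, and

$$r=\frac{\|A(\mathbf x_1)-A(\mathbf x_2)\|_{\mathbf V^*}}{\delta_0\nu},\qquad h=\frac{\|B(\mathbf x_1)-B(\mathbf x_2)\|_{\mathcal T^*}}{\delta_1\lambda}+k_2\|\psi\|_{1/2,\Gamma_D}. \tag{2.9}$$

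By the definitions of $A$ and $B$,

$$\begin{aligned}
\langle A(\mathbf x_1)-A(\mathbf x_2),\mathbf v\rangle&=\nu(\nabla\mathbf u,\nabla\mathbf v)+((\mathbf u_2\cdot\nabla)\mathbf u+(\mathbf u\cdot\nabla)\mathbf u_1,\mathbf v)+(\mathbf bT,\mathbf v),\\
\langle B(\mathbf x_1)-B(\mathbf x_2),S\rangle&=\lambda(\nabla T,\nabla S)+\lambda(\alpha T,S)_{\Gamma_N}+(\mathbf u_2\cdot\nabla T+\mathbf u\cdot\nabla T_1,S).
\end{aligned} \tag{2.10}$$

Choose $S=T-T_0$ and $\mathbf v=\mathbf u-\mathbf u_0$, where $T_0$ and $\mathbf u_0$ are the above extensions of $\psi$ and $\mathbf g$. Then (2.3)–(2.5) and $\alpha\ge0$ give

$$\begin{aligned}
\delta_1\lambda\|S\|_1&\le\|B(\mathbf x_1)-B(\mathbf x_2)\|_{\mathcal T^*}+\delta_1\lambda\,\mathcal N\|T_0\|_1+\gamma_1M_T\|\mathbf u\|_1,\\
\|\mathbf v\|_1&\le r+(\delta_0^{-1}+\mathcal Re)\|\mathbf u_0\|_1+\mathcal Re\,\|\mathbf u\|_1+\sigma\|T\|_1.
\end{aligned}$$

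The first line implies $\sigma\|T\|_1\le\sigma h+\mathcal Ra\,\|\mathbf u\|_1$. Inserting this and $\|\mathbf u\|_1\le\|\mathbf v\|_1+\|\mathbf u_0\|_1$ into the second, we get

$$(1-\mathcal Re-\mathcal Ra)\|\mathbf v\|_1\le r+\sigma h+(\mathcal R+\mathcal Ra)\|\mathbf u_0\|_1 .$$

The factor on the left exceeds $1/2$, which proves the following lemma.

**Lemma 2.1.** *Under conditions (i)–(iv), the difference $(\mathbf u,T)$ of any two elements of $\mathcal M$ satisfies*

$$\|\mathbf u\|_1\le2r+2\sigma h+\Lambda\|\mathbf g\|_{1/2,\Gamma},\qquad \sigma\|T\|_1\le\sigma h+\mathcal Ra\,\|\mathbf u\|_1, \tag{2.11}$$

*where $\mathbf g=\mathbf u|_\Gamma$ and $r$, $h$ are defined in (2.9).*

If $\mathbf g=0$ and $\psi=0$, the extensions vanish and the bounds on $\mathbf x_2$ are not used. Hence any state with data in $K\times G$ has the same velocity and temperature as the one in (iv), and by the inf-sup property also the same pressure. The state is therefore unique, and its pair $(\mathbf u,T)$ lies in $\mathcal M$.

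Next apply the lemma to the states for two sets of data $(w_i,\mathbf g_i)\in K\times G$. From now on, when two solutions are compared, a symbol without an index denotes the difference: $w=w_1-w_2$, $p=p_1-p_2$, and so on. Put

$$X_l=\frac{\sigma k_l[w]_l}{1-2\mathcal Ra},\qquad X=X_1+X_2+X_3,\qquad Y=\frac{C_0(2\mathcal R+1)}{1-2\mathcal Ra}\|\mathbf g\|_{1/2,\Gamma}. \tag{2.12}$$

By (2.7), $r=0$ and $\sigma h\le(1-2\mathcal Ra)X$. Also $\Lambda\|\mathbf g\|_{1/2,\Gamma}\le Y$, because $(2\mathcal R+2\mathcal Ra+1)(1-2\mathcal Ra)\le2\mathcal R+1$. Finally, $(p,\operatorname{div}\mathbf v)$ equals the first expression in (2.10) for all $\mathbf v\in\mathbf H^1_0(\Omega)$, so the inf-sup property gives $\beta\|p\|\le\delta_0\nu(\mathcal R\|\mathbf u\|_1+\sigma\|T\|_1)$. Together with (2.11), these facts give Lipschitz dependence on the data.

**Corollary 2.2.** *Under conditions (i)–(iv), the difference of two states with data in $K\times G$ satisfies*

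$$\|\mathbf u\|_1\le2X+Y,\qquad \sigma\|T\|_1\le X+\mathcal Ra\,Y,\qquad \beta\|p\|\le\delta_0\nu\big[(2\mathcal R+1)X+(\mathcal R+\mathcal Ra)Y\big]. \tag{2.13}$$

## 3. Control Problems and Comparison of Minimizers

Let $Z$ be a Hilbert space and $L:\mathbf H^1(\Omega)\to Z$ a linear observation operator with $\|L\mathbf v\|_Z\le\ell\|\mathbf v\|_1$, $\ell>0$. Let $m\in\{1,2,3\}$ be the number of active controls, so that $K_l$ is a single point for $l>m$. Given positive weights $\mu_0,\dots,\mu_m$, a target $z\in Z$, and $\mathbf g\in G$, we consider the problem

$$J_z(\mathbf u,w)=\frac{\mu_0}2\|L\mathbf u-z\|_Z^2+\sum_{l=1}^m\frac{\mu_l}2[w]_l^2\longrightarrow\inf, \tag{3.1}$$

where $w\in K$ and $(\mathbf u,p,T)$ is the state for $(w,\mathbf g)$. By a *solution* we mean any local minimizer $(\mathbf u,p,T,w)$ in the norm topology. Global minimizers are thus included.

Let $(\mathbf u_i,p_i,T_i,w_i)$ be solutions corresponding to $(z_i,\mathbf g_i)\in Z\times G$, $i=1,2$. Write $\mathbf x_i=(\mathbf u_i,T_i)$, $z=z_1-z_2$, and

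$$\rho=\frac{\ell\big(\ell M_{\mathbf u}+\max_i\|z_i\|_Z\big)}{\delta_0\nu},\qquad q=\frac{\gamma_1}{\gamma_0}\,\frac{\delta_0\nu}{\delta_1\lambda},\qquad a=2\delta_0\nu\rho\Lambda. \tag{3.2}$$

We construct a competitor for the first solution. For $0<t<1$ put

$$\bar w_t=(1-t)w_1+tw_2\in K,\qquad \bar{\mathbf x}_t=(1-t)\mathbf x_1+t\mathbf x_2\in\mathcal M,$$

and let $\mathbf y_t=(\mathbf v_t,\theta_t)\in\mathcal M$ be the velocity and temperature of the state for $(\bar w_t,\mathbf g_1)$. Every bilinear map $\Phi$ satisfies

$$(1-t)\Phi(\mathbf x_1,\mathbf x_1)+t\Phi(\mathbf x_2,\mathbf x_2)-\Phi(\bar{\mathbf x}_t,\bar{\mathbf x}_t)=t(1-t)\Phi(\mathbf x_1-\mathbf x_2,\mathbf x_1-\mathbf x_2).$$

The convective terms in (2.7) are of this form, and all other terms are affine in the state and control. Therefore

$$\begin{aligned}
\langle A(\mathbf y_t)-A(\bar{\mathbf x}_t),\mathbf v\rangle&=t(1-t)((\mathbf u\cdot\nabla)\mathbf u,\mathbf v)&&\forall\,\mathbf v\in\mathbf V,\\
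\langle B(\mathbf y_t)-B(\bar{\mathbf x}_t),S\rangle&=t(1-t)(\mathbf u\cdot\nabla T,S)&&\forall\,S\in\mathcal T.
\end{aligned} \tag{3.3}$$

The velocity component of $\mathbf y_t-\bar{\mathbf x}_t$, which we call $\mathbf e_t$, has trace $t\mathbf g$. The temperature component vanishes on $\Gamma_D$. So Lemma 2.1 applies to $\mathbf y_t$ and $\bar{\mathbf x}_t$ with $r\le t\gamma_0\|\mathbf u\|_1^2/(\delta_0\nu)$ and $h\le t\gamma_1\|\mathbf u\|_1\|T\|_1/(\delta_1\lambda)$. It gives

$$\mathbf v_t=\mathbf u_1-t\mathbf u+\mathbf e_t,\qquad \|\mathbf e_t\|_1\le tE,\qquad E=\frac{2\gamma_0}{\delta_0\nu}\|\mathbf u\|_1\big(\|\mathbf u\|_1+q\sigma\|T\|_1\big)+\Lambda\|\mathbf g\|_{1/2,\Gamma}. \tag{3.4}$$

The control $\bar w_t$ and its state are admissible in the first problem. By Corollary 2.2 they tend to the first solution as $t\to0$. Hence, for small $t$,

$$0\le J_{z_1}(\mathbf v_t,\bar w_t)-J_{z_1}(\mathbf u_1,w_1)=\mu_0(L\mathbf u_1-z_1,\,L\mathbf e_t-tL\mathbf u)_Z-t\sum_{l=1}^m\mu_l[w_1,w]_l+O(t^2).$$

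By (3.2) and (3.4), $|(L\mathbf u_1-z_1,L\mathbf e_t)_Z|\le t\,\delta_0\nu\rho E$. Dividing by $t$ and letting $t\to0$, we find

$$\mu_0(L\mathbf u_1-z_1,L\mathbf u)_Z+\sum_{l=1}^m\mu_l[w_1,w]_l\le\mu_0\delta_0\nu\rho E. \tag{3.5}$$

Interchanging the two solutions reverses the signs of the differences and leaves $\rho$ and $E$ unchanged. Adding the resulting inequality to (3.5) proves the next theorem.

**Theorem 3.1.** *Under conditions (i)–(iv), any two solutions of (3.1) corresponding to $(z_i,\mathbf g_i)\in Z\times G$, $i=1,2$, satisfy*

$$(L\mathbf u-z,L\mathbf u)_Z+\sum_{l=1}^m\frac{\mu_l}{\mu_0}[w]_l^2\le4\gamma_0\rho\,\|\mathbf u\|_1\big(\|\mathbf u\|_1+q\sigma\|T\|_1\big)+a\|\mathbf g\|_{1/2,\Gamma}. \tag{3.6}$$

## 4. Stability Estimates

It remains to absorb the quadratic term on the right of (3.6). Young's inequality, (2.13), and the Cauchy inequality for sums of $m+1$ terms give

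$$\begin{aligned}
\|\mathbf u\|_1\big(\|\mathbf u\|_1+q\sigma\|T\|_1\big)&\le\frac32(2X+Y)^2+\frac{q^2}2(X+\mathcal Ra\,Y)^2\\
&\le\frac{m+1}2\Big[(12+q^2)\sum_{l=1}^mX_l^2+(3+q^2\mathcal Ra^2)Y^2\Big].
\end{aligned}$$

By (2.12), that term is therefore at most $\sum_{l\le m}c_l[w]_l^2+b\|\mathbf g\|_{1/2,\Gamma}^2$, where

$$c_l=\frac{2(m+1)\gamma_0\rho\,\sigma^2k_l^2\,(12+q^2)}{(1-2\mathcal Ra)^2},\qquad b=\frac{2(m+1)\gamma_0\rho\,C_0^2(2\mathcal R+1)^2(3+q^2\mathcal Ra^2)}{(1-2\mathcal Ra)^2}. \tag{4.1}$$

Suppose that, for some $\varepsilon>0$,

$$(1-\varepsilon)\mu_l\ge\mu_0c_l,\qquad l=1,\dots,m, \tag{4.2}$$

and put

$$D=\big(a\|\mathbf g_1-\mathbf g_2\|_{1/2,\Gamma}+b\|\mathbf g_1-\mathbf g_2\|_{1/2,\Gamma}^2\big)^{1/2},\qquad \Delta=\|z_1-z_2\|_Z+D,\qquad d=\sum_{l=1}^m\frac{k_l}{\sqrt{\mu_l}}. \tag{4.3}$$

Then (3.6) implies

$$\|L\mathbf u\|_Z^2+\frac{\varepsilon}{\mu_0}\sum_{l=1}^m\mu_l[w]_l^2\le\|z\|_Z\|L\mathbf u\|_Z+D^2. \tag{4.4}$$

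Dropping the sum and solving the quadratic inequality, we obtain $\|L\mathbf u\|_Z\le\Delta$. The right side of (4.4) is then at most $\|z\|_Z\Delta+D^2\le\Delta^2$, which bounds each $[w]_l$. In particular $(1-2\mathcal Ra)X\le\sigma d\sqrt{\mu_0/\varepsilon}\,\Delta$. Substituting this into (2.13) completes the proof of the main theorem.

**Theorem 4.1.** *Let conditions (i)–(iv) hold, and let $(\mathbf u_i,p_i,T_i,w_i)$ be local minimizers of (3.1) corresponding to $(z_i,\mathbf g_i)\in Z\times G$, $i=1,2$. Assume (4.2), and define $\Delta$ and $d$ by (4.3). Then*

$$\|L\mathbf u_1-L\mathbf u_2\|_Z\le\Delta,\qquad [w_1-w_2]_l\le\sqrt{\frac{\mu_0}{\varepsilon\mu_l}}\,\Delta\quad(l=1,\dots,m), \tag{4.5}$$

$$\|\mathbf u_1-\mathbf u_2\|_1\le\frac1{1-2\mathcal Ra}\Big[\frac{2\beta_1d}{\delta_0\nu}\sqrt{\frac{\mu_0}\varepsilon}\,\Delta+C_0(2\mathcal R+1)\|\mathbf g_1-\mathbf g_2\|_{1/2,\Gamma}\Big], \tag{4.6}$$

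$$\|T_1-T_2\|_1\le\frac1{1-2\mathcal Ra}\Big[d\sqrt{\frac{\mu_0}\varepsilon}\,\Delta+C_0(2\mathcal R+1)\frac{\gamma_1M_T}{\delta_1\lambda}\|\mathbf g_1-\mathbf g_2\|_{1/2,\Gamma}\Big], \tag{4.7}$$

$$\|p_1-p_2\|\le\frac{2\mathcal R+1}{\beta(1-2\mathcal Ra)}\Big[\beta_1d\sqrt{\frac{\mu_0}\varepsilon}\,\Delta+\delta_0\nu C_0(\mathcal R+\mathcal Ra)\|\mathbf g_1-\mathbf g_2\|_{1/2,\Gamma}\Big]. \tag{4.8}$$

*In particular, the two minimizers coincide if $z_1=z_2$ and $\mathbf g_1=\mathbf g_2$.*

## 5. Velocity and Vorticity Tracking-Type Cost Functionals

Let $Q$ be any open subset of $\Omega$. The problems of [13] correspond to the following choices.

| $L\mathbf v$ | $Z$ | $\ell$ | Result of [13] for $m=1$ | Result of [13] for $m=3$ |
|---|---|---|---|---|
| $\mathbf v$ on $Q$ | $\mathbf L^2(Q)$ | $\gamma_4$ | Theorem 4.1 | Theorem 4.2 |
| $\mathbf v$ on $Q$ | $\mathbf H^1(Q)$ | $1$ | Theorem 4.3 | Theorem 4.4 |
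| $\operatorname{rot}\mathbf v$ on $Q$ | $\mathbf L^2(Q)$ | $C_r$ | Theorem 5.1 | Theorem 5.2 |

The constants of [13] are written in terms of a number $\beta_0\in(0,\beta)$ and the parameters

$$\gamma=\frac{\ell^2}{\gamma_0},\qquad \mathcal Re^0=\frac{\gamma_0}{\delta_0\nu\ell}\max_i\|z_i\|_Z,\qquad \mathcal P=\frac{\delta_0\nu}{\delta_1\lambda}. \tag{5.1}$$

In this notation $\rho=\gamma(\mathcal Re+\mathcal Re^0)$ and $q=(\gamma_1/\gamma_0)\mathcal P$. Thus (4.1) is exactly [13, (4.26)] for $m=1$ and [13, (4.44)] for $m=3$, and (4.2) is the corresponding hypothesis [13, (4.27) or (4.45)]. By (2.6),

$$a\le2\delta_0\nu\gamma\,(1+C_d\beta_0^{-1})(\mathcal Re+\mathcal Re^0)(2\mathcal R+2\mathcal Ra+1),$$

and the right side is the constant $a$ of [13, (4.23)]. Estimates (4.5)–(4.8) remain true when $a$ and $C_0$ are increased and $\beta$ is replaced by $\beta_0$. This gives the following result.

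**Corollary 5.1.** *Under conditions (i)–(iv) and (4.2), all the estimates of Theorems 4.1–4.4, 5.1, and 5.2 of [13] hold, with $\gamma$ given by (5.1).*

*Remark 5.2.* We have read the statements of [13] as their proofs require, in four respects.

1. The sign condition $\alpha\ge0$ is not printed in condition (ii) of [13], but it is used there in (3.38) and (4.14).
2. The trace norm on $\widetilde{\mathbf H}^{1/2}(\Gamma)$ is implicit in the passage from (4.22) to (4.23) there. We need this choice only for (2.6). Our Theorem 4.1 holds for any equivalent norm, with the corresponding $C_0$.
3. Theorem 4.4 of [13] refers to (4.26) for $b,c_1,c_2,c_3$. These four constants are defined in (4.44).
4. For vorticity tracking, [13, (5.7)] prints $\gamma=C_r^2$, whereas the last inequality of [13, (5.6)] requires $\gamma=C_r^2/\gamma_0$. We use the latter value. The printed version follows from it when $\gamma_0\ge1$ and is not claimed otherwise.

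## 6. Conclusion

Under the smallness condition (2.8) and the regularization condition (4.2), the stability estimates of [13] follow from two uses of one energy inequality. The first compares two states. The second compares their convex combination with the state produced by the combined control, and it replaces the existence, regularity, and estimation of Lagrange multipliers. The tracking term enters only through the number $\rho$, so a single argument covers velocity and vorticity observations with one or several controls. The proof also explains condition (4.2): the convexity supplied by the regularizing terms outweighs the residual (3.3) that convection creates along a segment joining two states.

## References

[1] M. D. Gunzburger, *Perspectives in Flow Control and Optimization*, SIAM, Philadelphia, 2003.

[2] G. V. Alekseev and D. A. Tereshko, *Analysis and Optimization in Hydrodynamics of Viscous Fluid*, Dalnauka, Vladivostok, 2008.

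[3] G. V. Alekseev, "Solvability of stationary problems of boundary control for thermal convection equations," *Siberian Mathematical Journal*, vol. 39, no. 5, pp. 844–858, 1998.

[4] K. Ito and S. S. Ravindran, "Optimal control of thermally convected fluid flows," *SIAM Journal on Scientific Computing*, vol. 19, no. 6, pp. 1847–1869, 1998.

[5] H.-C. Lee and O. Yu. Imanuvilov, "Analysis of optimal control problems for the 2-D stationary Boussinesq equations," *Journal of Mathematical Analysis and Applications*, vol. 242, no. 2, pp. 191–211, 2000.

[6] D. Pighin, "Nonuniqueness of minimizers for semilinear optimal control problems," arXiv:2002.04485, 2020.

[7] C. Christof and D. Hafemeyer, "On the nonuniqueness and instability of solutions of tracking-type optimal control problems," arXiv:2007.08250, 2020.

[8] G. V. Alekseev, "Coefficient inverse extremum problems for stationary heat and mass transfer equations," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 47, no. 6, pp. 1055–1076, 2007.

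[9] A. Ahmad Ali, K. Deckelnick, and M. Hinze, "Global minima for semilinear optimal control problems," arXiv:1503.07086, 2015.

[10] N. A. Jork and J. S. Simon, "Analysis of unregularized optimal control problems constrained by the two-dimensional Boussinesq system," *SIAM Journal on Mathematical Analysis*, vol. 57, no. 4, 2025; arXiv:2402.06873.

[11] G. V. Alekseev and A. M. Khludnev, "The stability of solutions to extremal problems of boundary control for stationary heat convection equations," *Sibirskii Zhurnal Industrial'noi Matematiki*, vol. 13, no. 2, pp. 5–18, 2010.

[12] G. V. Alekseev and D. A. Tereshko, "Two-parameter extremum problems of boundary control for stationary thermal convection equations," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 51, no. 9, pp. 1645–1664, 2011.

[13] G. Alekseev and D. Tereshko, "Stability of optimal controls for the stationary Boussinesq equations," *International Journal of Differential Equations*, vol. 2011, Article ID 535736, 28 pages, 2011.

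[14] H. Federer, "Curvature measures," *Transactions of the American Mathematical Society*, vol. 93, pp. 418–491, 1959.

[15] J.-P. Vial, "Strong and weak convexity of sets and functions," *Mathematics of Operations Research*, vol. 8, no. 2, pp. 231–259, 1983.

[16] G. Chavent, "New size × curvature conditions for strict quasiconvexity of sets," *SIAM Journal on Control and Optimization*, vol. 29, no. 6, pp. 1348–1372, 1991.

[17] G. Chavent and K. Kunisch, "On weakly nonlinear inverse problems," *SIAM Journal on Applied Mathematics*, vol. 56, no. 2, pp. 542–572, 1996.

[18] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations: Theory and Algorithms*, Springer, Berlin, 1986.
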